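\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Benign Underfitting from a Single Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Koren, Livni, Mansour and Sherman that one-pass stochastic gradient descent (SGD) can learn a convex problem while failing to fit its training set. With $n$ examples and step size $\eta$, the optimization error and the generalization gap can both be $\Omega(\min\{\eta\sqrt n,\,1/(\eta\sqrt n)\})$. We give a short proof in which the loss is just the norm of a coordinate projection, and one calculation covers all step sizes and all suffix averages. We then perturb the example to obtain a single instance on which the bound holds for every step size and every choice of subgradients.
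\end{abstract}

\section{Introduction}

Most guarantees in statistical learning are proved in two parts: the algorithm has small training error, and its training error is close to its test error. The classical guarantee for one-pass SGD in stochastic convex optimization (SCO) is an exception. It bounds the excess population risk by $O(1/\sqrt n)$ without mentioning the training error \citep{ny83}. \citet{klms22} proved that no two-part argument could replace it. They constructed a problem on which optimally tuned SGD has constant optimization error and constant generalization gap, and called the phenomenon \emph{benign underfitting}.

Their construction has three parts. A penalty term makes certain directions expensive on the training set, a memory term writes the examples into auxiliary coordinates, and a steering term reads this memory and moves SGD in the expensive directions. The later constructions of \citet{ssk24} and \citet{vkl25} also have these three parts. It is natural to ask how many of them the theorem needs.

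We show that the penalty term is enough. Let an example $z$ be a uniformly random element of a finite set, let the coordinates be labeled by the small subsets $A$ of this set, and take
\[
    f(w;z)=\Big(\sum_{A\ni z}w(A)^2\Big)^{1/2}.
\]
On distinct examples $z_1,\dots,z_n$, a valid run of SGD steps along the coordinates $\{z_1\}$, $\{z_1,z_2\}$, $\{z_1,z_2,z_3\}$, and so on. A typical training example belongs to a constant fraction of these $n$ sets, so its loss is of order $\eta\sqrt n$ when $\eta\le1/\sqrt n$. An unseen example belongs to none of them and has loss zero.

\paragraph{Fixed vs arbitrary subgradients.}
On a non-smooth loss, SGD is determined only once a subgradient oracle is given. \citet{klms22} carry out their proof for an oracle that they construct together with the loss, and Theorem~\ref{thm:main} does the same. They also remark that the choice of oracle is inessential, so their theorem can be read as a claim about all oracles. Theorem~\ref{thm:any} proves it under this reading as well.

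\paragraph{Our techniques.}
The norm of a random coordinate projection is the loss with which \citet{ssss10} showed that uniform convergence fails in SCO. Using non-smoothness to move along a new coordinate in each round goes back to \citet{ny83}, and is central to the lower bounds of \citet{bfgt20} and \citet{akl21}. From \citet{klms22} we take the plan of stepping along coordinates that past examples penalize and future examples ignore, and the use of an oracle that reads the past from the iterate.

The simplification comes from three changes. First, we step along a coordinate that the \emph{current} example penalizes too. The step is then given by a subgradient of the norm itself, which removes the steering term. Second, the label of this coordinate lists the examples seen so far. This removes the memory term, along with the probabilistic search for suitable coordinates. Third, the entries of each iterate are sorted by the time at which they were created, and projection preserves this order. Chebyshev's sum inequality then replaces the separate analysis of large step sizes.

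\subsection{Summary of main contributions}

\begin{itemize}[leftmargin=*]
    \item \textbf{A short proof of benign underfitting.}
    In Section~\ref{sec:main} we prove Theorem~1 of \citet{klms22} for the same sample sizes, dimensions, step sizes and suffix averages, with a $1$-Lipschitz loss in place of a $4$-Lipschitz one. The only probability estimate is the birthday bound.
    \item \textbf{One instance for all step sizes and all oracles.}
    In Section~\ref{sec:any} we remove the dependence on the oracle, keeping the same dimension and a loss that does not depend on the step size.
\end{itemize}

\subsection{Additional related work}

\paragraph{Underfitting in lower dimension.}
\citet{ssk24} prove an empirical risk lower bound for SGD in dimension $\widetilde O(n^2)$ with a differentiable loss. \citet{vkl25} obtain the bound $\Omega(\min\{\eta\sqrt n,1\})$ in dimension $\widetilde O(n)$, using the reduction of \citet{livni24} from sample-dependent oracles. Both results hold for all oracles, and both choose the instance after the step size. Their proofs rely on packings of nearly orthogonal vectors \citep{feldman16} and on encoding the sample in auxiliary coordinates. We stay in the exponential dimension of the original theorem, and do not recover their improvements in dimension or rate. \citet{rs26} study a related phenomenon in a different setting, spiked least-squares regression.

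\paragraph{Encoding the training set.}
Examples drawn uniformly from a small set, with one candidate direction for each subset, appear in the code-based construction of \citet{feldman16} and in \citet{bl26}, where they produce empirical risk minimizers that overfit. \citet{ssk24} tag examples with random labels that are likely to be distinct. They also use a maximum of linear functions, each reading some coordinates and writing others, to make a prescribed step the unique gradient. We use this device in Theorem~\ref{thm:any}.

\section{Preliminaries}

An SCO instance consists of a distribution $\Z$ over a set $Z$ and a loss $f(w;z)$ that is convex and Lipschitz in $w$. The domain $W$ is the Euclidean unit ball of $\R^{2d}$. Our losses are defined on all of $\R^{2d}$, and $\partial f(w;z)$ denotes the subdifferential in $w$ on that space. For a training set $S=(z_1,\dots,z_n)\sim\Z^n$, the population and empirical risks are
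\[
    F(w)=\E_{z\sim\Z}f(w;z),\qquad \hF(w)=\frac1n\sum_{s=1}^n f(w;z_s),
\]
and $w^\star$, $w_S^\star$ denote their respective minimizers over $W$. One-pass SGD with step size $\eta>0$ computes
\[
    w_1=0,\qquad w_{t+1}=\Pi_W(w_t-\eta g_t),\quad g_t\in\partial f(w_t;z_t),\qquad t=1,\dots,n,
\]
where $\Pi_W(w)=w/\max\{1,\norm w\}$. A \emph{subgradient oracle} is a fixed map $g(w;z)\in\partial f(w;z)$, and running SGD with it means taking $g_t=g(w_t;z_t)$. A \emph{suffix average} is $\hat w=\frac1{n-\tau+2}\sum_{t=\tau}^{n+1}w_t$ for some $1\le\tau\le n+1$. We write $[m]=\{1,\dots,m\}$. Logarithms are in base $2$, so $2^{4n\log n}=n^{4n}$.

\section{A generalization gap lower bound from a single norm}
\label{sec:main}

We now state and prove the benign underfitting theorem.

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $d\ge2^{4n\log n}$, and let $W$ be the unit ball of $\R^{2d}$. There are a distribution $\Z$, a convex $1$-Lipschitz loss $f$ and a subgradient oracle such that, for every $\eta>0$, every suffix average $\hat w$ of SGD satisfies the following with $c=1/64$:
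\begin{enumerate}[label=(\roman*)]
    \item the optimization error is
    $\E\big[\hF(\hat w)-\hF(w_S^\star)\big]\ge c\min\big\{\eta\sqrt n,\frac1{\eta\sqrt n}\big\}$;
    \item the generalization gap is
    $\E\big[\hF(\hat w)-F(\hat w)\big]\ge c\min\big\{\eta\sqrt n,\frac1{\eta\sqrt n}\big\}$;
    \item the excess population risk is $F(\hat w)-F(w^\star)\le1/n$.
\end{enumerate}
Thus for $\eta=\Theta(1/\sqrt n)$ the first two quantities are $\Omega(1)$ and the third is $O(1/\sqrt n)$.
\end{theorem}

\begin{proof}
Let $m=n^4$, let $\Z$ be uniform on $[m]$, and let $\A$ be the family of subsets of $[m]$ of size at most $n$. Since $|\A|\le(em/n)^n\le d$, we can assign a separate coordinate $w(A)$, with basis vector $e_A$, to each $A\in\A$. The other coordinates are unused and stay zero. Let $P_z$ be the orthogonal projection onto the coordinates $A$ that contain $z$, and define
\[
    f(w;z)=\norm{P_zw}.
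\]
This loss is convex and $1$-Lipschitz, and $\hF(w_S^\star)=F(w^\star)=0$.

If $P_zw\neq0$, the oracle returns the gradient $P_zw/\norm{P_zw}$. If $P_zw=0$, then every vector of norm at most $1$ in the range of $P_z$ is a subgradient, and the oracle returns
\[
    g(w;z)=-e_B,\qquad\text{where}\quad B=\{z\}\cup\bigcup_{A:\,w(A)\ne0}A,
\]
or $0$ if $|B|>n$.

We use two deterministic lemmas, proved below, about an arbitrary sequence of integers $z_1,\dots,z_n$. Write
\[
    L(x)=\frac1n\sum_{s=1}^n\norm{P_{z_s}x},\qquad
    \bar\eta=\min\{\eta,1\},\qquad
    \mu=\min\Big\{\bar\eta\sqrt n,\frac1{\bar\eta\sqrt n}\Big\}.
\]
Note that $\mu\ge\min\{\eta\sqrt n,1/(\eta\sqrt n)\}$, and that $\hF=L$ for the present loss.

\begin{lemma}\label{lem:pop}
Every $x\in\R^{\A}$ satisfies $\frac1m\sum_{z\in[m]}\norm{P_zx}\le\frac{\norm x}{2n}$. If every set in the support of $x$ contains some $z_s$, then also $\frac{\norm x}{n}\le L(x)$.
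\end{lemma}

The first part gives (iii). Each $g_t$ lies in the range of $P_{z_t}$, so the second part applies to $\hat w$, and $F(\hat w)\le\frac12\hF(\hat w)$ for every training set. Both (i) and (ii) will therefore follow from $\E\,\hF(\hat w)\ge\mu/32$.

\begin{lemma}\label{lem:emp}
Let $A_1,\dots,A_K\in\A$ be subsets of $\{z_1,\dots,z_n\}$ with $|A_j|=j$. Suppose that each of $x_1,\dots,x_{n+1}$ has the form
\begin{equation}\label{eq:sorted}
    x_t=\sum_{j=1}^{k}a_je_{A_j},\qquad 0<a_1\le\dots\le a_k\le\eta,\qquad
    \min\{k\eta^2,\tfrac12\}\le\norm{x_t}^2\le1,
\end{equation}
where $k=k_t\in\{0,\dots,K\}$ and the coefficients may depend on $t$. If $\hat x$ and $\hat k$ are the averages of $x_t$ and $k_t$ over the same suffix, then $L(\hat x)\ge\frac\mu4(\hat k/n)^2$.
\end{lemma}

With probability at least $1-\binom n2/m\ge\frac12$, the examples are distinct. Assume so, and let $A_t=\{z_1,\dots,z_t\}$. We claim that $w_t$ has the form \eqref{eq:sorted} with $k_t=t-1$. This holds for $w_1=0$. If it holds for $w_t$, then the support of $w_t$ consists of $A_1,\dots,A_{t-1}$, none of which contains $z_t$. Hence the oracle returns $-e_{A_t}$, and
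\[
    w_{t+1}=\Pi_W(w_t+\eta e_{A_t}).
\]
The step appends the entry $\eta$, which is at least as large as the earlier ones, and adds $\eta^2$ to the squared norm. The projection either does nothing or scales the vector down to norm $1$. This proves the claim.

The average of $t-1$ over any suffix is at least $n/2$, so Lemma~\ref{lem:emp} gives $\hF(\hat w)\ge\mu/16$ whenever the examples are distinct. As $\hF\ge0$ always, $\E\,\hF(\hat w)\ge\mu/32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Each set in $\A$ has at most $n$ elements, so $\sum_{z\in[m]}\norm{P_zx}^2\le n\norm x^2$. By Cauchy--Schwarz and $n\ge4$,
\[
    \frac1m\sum_{z\in[m]}\norm{P_zx}\le\sqrt{n/m}\,\norm x\le\frac{\norm x}{2n}.
\]
Under the assumption on the support, $\norm x^2\le\sum_s\norm{P_{z_s}x}^2\le(nL(x))^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
The vector $\hat x$ has at most $n$ nonzero entries, and $A_j$ contains $z_s$ for at least $j$ indices $s$. By Cauchy--Schwarz,
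\begin{equation}\label{eq:linear}
    L(\hat x)\ge\frac1{n\sqrt n}\sum_{s=1}^n\norm{P_{z_s}\hat x}_1\ge\frac1{n\sqrt n}\sum_j j\,\hat x(A_j).
\end{equation}
The last sum is linear in $\hat x$, so we may bound it for each $x_t$ separately. The coefficients in \eqref{eq:sorted} are nondecreasing and at most $\bar\eta$. Chebyshev's sum inequality and $k\le n$ therefore give
\[
    \sum_{j=1}^k j\,a_j\;\ge\;\frac k2\sum_{j=1}^k a_j\;\ge\;\frac{k}{2\bar\eta}\norm{x_t}^2
    \;\ge\;\frac{k}{2\bar\eta}\min\Big\{k\bar\eta^2,\frac{k}{2n}\Big\}\;\ge\;\frac{k^2\mu}{4\sqrt n}.
\]
The average of $k_t^2$ over the suffix is at least $\hat k^2$. Averaging and substituting into \eqref{eq:linear} proves the lemma.
\end{proof}

\subsection{SGD with arbitrary subgradients}
\label{sec:any}

The proof above uses its oracle in an essential way, since zero is also a subgradient at the origin. A modification of the instance forces SGD along the same chain of sets, however the subgradients are chosen.

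\begin{theorem}\label{thm:any}
Let $n$, $d$ and $W$ be as in Theorem~\ref{thm:main}. There are a distribution $\Z$ and a convex $2$-Lipschitz loss $f$ such that (i)--(iii) hold with $c=2^{-12}$ for every $\eta>0$, every suffix average, and every choice of subgradients $g_t\in\partial f(w_t;z_t)$.
\end{theorem}

The full proof is in Appendix~\ref{app:any} and reuses both lemmas. Write $w=(x,y)$, where $x$ plays the role of the previous iterate. The norm $\norm{P_zx}$ dominates the linear functions $-x(A)$ with $A\ni z$, and ties with all of them when $P_zx=0$. We break this tie with small terms in $y$, a second copy of the coordinates whose largest entry marks the most recent set in the chain. The tie at the origin remains. To leave the origin, we give probability $1/2$ to an extra example whose loss is linear there.

\begin{thebibliography}{11}

\bibitem[Amir et~al.(2021)]{akl21}
I.~Amir, T.~Koren, and R.~Livni.
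SGD generalizes better than GD (and regularization doesn't help).
In \emph{Conference on Learning Theory}, pages 63--92, 2021.

\bibitem[Bassily et~al.(2020)]{bfgt20}
R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar.
Stability of stochastic gradient descent on nonsmooth convex losses.
In \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Burla and Livni(2026)]{bl26}
T.~Burla and R.~Livni.
All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension.
arXiv:2602.08350, 2026.

\bibitem[Feldman(2016)]{feldman16}
V.~Feldman.
Generalization of ERM in stochastic convex optimization: The dimension strikes back.
In \emph{Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem[Koren et~al.(2022)]{klms22}
T.~Koren, R.~Livni, Y.~Mansour, and U.~Sherman.
Benign underfitting of stochastic gradient descent.
In \emph{Advances in Neural Information Processing Systems}, 35, 2022. arXiv:2202.13361.

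\bibitem[Livni(2024)]{livni24}
R.~Livni.
The sample complexity of gradient descent in stochastic convex optimization.
arXiv:2404.04931, 2024.

\bibitem[Nemirovski and Yudin(1983)]{ny83}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Ranade and Sahai(2026)]{rs26}
G.~Ranade and A.~Sahai.
The fourth quadrant: A stylized view of benign misfitting.
arXiv:2608.01032, 2026.

\bibitem[Schliserman et~al.(2024)]{ssk24}
M.~Schliserman, U.~Sherman, and T.~Koren.
The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization.
arXiv:2401.12058, 2024.

\bibitem[Shalev-Shwartz et~al.(2010)]{ssss10}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
Learnability, stability and uniform convergence.
\emph{Journal of Machine Learning Research}, 11:2635--2670, 2010.

\bibitem[Vansover-Hager et~al.(2025)]{vkl25}
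S.~Vansover-Hager, T.~Koren, and R.~Livni.
Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization.
arXiv:2505.08306, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:any}}
\label{app:any}

\begin{proof}
Keep $m$, $\A$, $P_z$, $L$, $\bar\eta$ and $\mu$ from Section~\ref{sec:main}, and set $\epsilon=2^{-14}/n$. Since $|\A|\le d$, we may write $w=(x,y)$ with $x,y\in\R^{\A}$, again ignoring unused coordinates. Let $z=0$ with probability $1/2$, and otherwise let $z$ be uniform on $[m]$. No set contains $0$, so $P_0=0$. Define
\begin{align*}
    f(w;0)&=-\epsilon^2\min\{y(\emptyset),\epsilon^3\},\\
    f(w;z)&=\max\Big\{\norm{P_zx},\ \max_{A\ni z}\big[\epsilon^3y(A\setminus\{z\})-\epsilon y(A)-x(A)\big]\Big\}-\epsilon^2y(\emptyset),\qquad z\in[m].
\end{align*}
Each loss is convex, $1$-Lipschitz in $x$ and $2\epsilon$-Lipschitz in $y$, hence $2$-Lipschitz. It equals $\norm{P_zx}$ when $y=0$, so
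\begin{equation}\label{eq:close}
    \big|f(w;z)-\norm{P_zx}\big|\le2\epsilon\norm y.
\end{equation}
With Lemma~\ref{lem:pop}, this gives $-2\epsilon\le F\le\frac1{4n}+2\epsilon$ on $W$, which proves (iii).

Two facts hold on every run. First, a gradient step moves $y$ by at most $2\epsilon\eta$, so $\norm y\le2n\epsilon\eta\le\eta$ throughout, both before and after projections. In particular, $\hat w=(\hat x,\hat y)$ has $\norm{\hat y}\le\bar\eta\le\mu\sqrt n$. Second, $f(w;z)$ depends on $x$ only through $P_zx$, so every set in the support of $\hat x$ contains a training example. By \eqref{eq:close}, Lemma~\ref{lem:pop} and $\hF(w_S^\star)\le\hF(0)=0$, both $\hF(\hat w)-\hF(w_S^\star)$ and $\hF(\hat w)-F(\hat w)$ are at least
\[
    \tfrac12L(\hat x)-4\epsilon\norm{\hat y}\;\ge\;\tfrac12L(\hat x)-2^{-12}\mu.
\]
It remains to show that $\E L(\hat x)\ge2^{-10}\mu$.

Let $\mathcal E$ be the event that $z_1=0$ and the nonzero examples are distinct. Let $A_j$ be the set of the first $j$ nonzero examples, with $A_0=\emptyset$, and let $k_t$ be the number of indices $s<t$ with $z_s\ne0$.

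\begin{lemma}\label{lem:forced}
On $\mathcal E$, for every choice of subgradients and every $t$, the vector $x_t$ has the form \eqref{eq:sorted} with $k=k_t$.
\end{lemma}

The suffix average $\hat k$ depends only on which examples are zero. Given this information, the nonzero examples are distinct with probability at least $1/2$. Also, $\E[k_t\mid z_1=0]\ge(t-2)/2$, and the average of $t$ over a suffix is at least $(n+2)/2$. Hence $\E[\hat k\mid z_1=0]\ge(n-2)/4\ge n/8$. By Lemmas~\ref{lem:emp} and~\ref{lem:forced} and Jensen's inequality,
\[
    \E L(\hat x)\;\ge\;\frac{\mu}{4n^2}\,\E\big[\mathbf 1_{\mathcal E}\,\hat k^2\big]
    \;\ge\;\frac{\mu}{16n^2}\,\E\big[\hat k^2\mid z_1=0\big]\;\ge\;2^{-10}\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forced}]
The case $t=1$ is trivial. For $t\ge2$ we prove the claim by induction, together with the following properties, where $k=k_t$:
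\begin{enumerate}[label=(\alph*)]
    \item $y_t$ vanishes outside $A_0,\dots,A_k$, and $0<y_t(\emptyset)\le(t-1)\epsilon^2\eta$;
    \item $y_t(A_k)$ is the unique largest entry of $y_t$, and it is at most $\epsilon\eta$.
\end{enumerate}
Since $n\epsilon<1$, property (a) implies $y_t(\emptyset)<\epsilon\eta$.

A step on the example $0$ adds a number in $[0,\epsilon^2\eta]$ to $y(\emptyset)$ and then projects. At the origin the number added is $\epsilon^2\eta$. So from $t=2$ until the first nonzero example is processed, $x_t=0$ and $y_t$ is a positive multiple of $e_\emptyset$, and all the claims hold. Two kinds of step remain.

\medskip\noindent\emph{A step with $z_t\ne0$.}
None of $A_0,\dots,A_k$ contains $z_t$, so $x_t(A)=y_t(A)=0$ for all $A\ni z_t$. In the definition of $f(w_t;z_t)$, the norm is therefore zero and the term indexed by $A$ equals $\epsilon^3y_t(A\setminus\{z_t\})$. By (a) and (b), the maximum is positive and is attained only at $A=A_k\cup\{z_t\}=A_{k+1}$. The loss is thus linear near $w_t$, and the point before projection is necessarily
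\[
    x'=x_t+\eta e_{A_{k+1}},\qquad
    y'=y_t+\eta\big(\epsilon e_{A_{k+1}}-\epsilon^3e_{A_k}+\epsilon^2e_\emptyset\big).
\]
Here $\frac12\epsilon^2\eta\le y'(\emptyset)\le t\epsilon^2\eta$. Moreover $y'(A_{k+1})=\epsilon\eta$, and every other entry of $y'$ is strictly smaller. Projection multiplies by a number in $(0,1]$, so (a) and (b) hold at time $t+1$, and the entries of $x_{t+1}$ are ordered as in \eqref{eq:sorted}. If the projection is inactive, then $\norm{x_{t+1}}^2=\norm{x_t}^2+\eta^2$. If it is active, then $\norm{w_{t+1}}=1$, and $\norm{y'}\le\eta\le\norm{x'}$ gives $\norm{x_{t+1}}^2\ge\frac12$. In both cases \eqref{eq:sorted} holds with $k+1$.

\medskip\noindent\emph{A step with $z_t=0$ and $k\ge1$.}
If $\eta\le1/(2n)$, no projection is ever active, because the loss is $2$-Lipschitz. The step then changes only $y(\emptyset)$, which stays in $(0,t\epsilon^2\eta]$. The entry $y(A_k)$ still has the value $\epsilon\eta$ that it received from the last nonzero example, so all the claims persist.

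If $\eta>1/(2n)$, the last step on a nonzero example projected a point of norm at most $1+2\eta$, and so it left
\[
    y(\emptyset)\ge\frac{\epsilon^2\eta}{2(1+2\eta)}>\frac{\epsilon^2}{4n+4}>\epsilon^3.
\]
The loss $f(\cdot\,;0)$ is constant near such a point. Hence the iterate has not moved since that step and does not move now, and again all the claims persist.
\end{proof}

\end{document}
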